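\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\rest}{\mathsf{rest}}

\title{Finding the Optimal Variable Ordering for Binary Decision Diagrams\\ with One Level of Quantum Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of an ordered binary decision diagram (OBDD) depends heavily on the order in which it reads its variables. Given the truth table of a Boolean function of $n$ variables, the dynamic program of Friedman and Supowit finds a best order in $O^*(3^n)$ time. Tani showed that $O^*(2.77286^n)$ time and space suffice on a quantum computer with quantum random access memory (QRAM). His proof nests six quantum searches and then composes the resulting scheme ten times, with numerically optimized parameters. This paper gives a short proof that uses no recursion. We restrict the dynamic program to a family of sets defined by four linear conditions, and apply quantum minimum finding to random copies of that family. The analysis rests on the binomial theorem and a cyclic-shift argument. The resulting quantum algorithm turns a truth table into a minimum OBDD, with exponentially small error probability, in $O^*(2.77^n)$ time and $O^*(2.25^n)$ space. It does not need QRAM.
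\end{abstract}

\section{Introduction}

\subsection{Background}

\paragraph{Ordered binary decision diagrams.}
An OBDD is a branching program in which all paths test the variables in one common order. Once the order is fixed, every Boolean function has a unique smallest OBDD, and the usual logical operations can be carried out directly on the diagrams~\cite{Bry86,Weg00}. This has made OBDDs a standard data structure in circuit design and verification. The choice of order, however, can make the difference between linear and exponential size, and optimizing the order of a given OBDD is NP-hard~\cite{BW96}. Friedman and Supowit~\cite{FS90} avoided trying all $n!$ orders by dynamic programming over sets of variables. Their algorithm takes $O^*(3^n)$ time and space, where $O^*$ suppresses factors polynomial in $n$.

\paragraph{Quantum speedups of dynamic programming.}
Ambainis et al.~\cite{ABI19} accelerated several dynamic programs over subsets by tabulating the small subproblems classically and handling the others with nested quantum searches. Tani~\cite{Tan25} adapted this approach to OBDDs and obtained $O^*(2.77286^n)$ time and space in the QRAM model. His proof first combines a divide-and-conquer lemma, a preprocessing phase and six nested searches to reach the base $2.83728$. Two quantum composition lemmas then allow the algorithm to serve as its own subroutine. The final base appears after ten compositions, whose sixty parameters are numerical solutions of systems of entropy equations.

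\subsection{Our Results}

We prove Tani's theorem, in a slightly stronger form, with a single level of quantum search.

\begin{theorem}\label{th:main}
Given the truth table of $f\colon\{0,1\}^n\to\{0,1\}$, a quantum algorithm can output a variable ordering and an OBDD with that ordering in $O^*(2.77^n)$ time and $O^*(2.25^n)$ space, without QRAM. The OBDD represents $f$ on every run. With probability at least $1-(2/3)^{n^2}$, it has minimum size among all OBDDs for $f$ under all orderings.
\end{theorem}

The gain in time over~\cite{Tan25} is slight; our main purpose is the simpler proof. As in~\cite{Tan25}, other input formats are handled by first evaluating $f$ at all $2^n$ points.

\begin{corollary}
Theorem~\ref{th:main} remains true, not counting the space occupied by the input, if $f$ is given in any form that can be evaluated at a point in time polynomial in $n$. Examples are polynomial-size circuits and OBDDs of any size.
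\end{corollary}

\subsection{Technical Outline}

A variable ordering corresponds to the chain of its prefixes, which runs from $\emptyset$ to $\{1,\dots,n\}$. The algorithm of Friedman and Supowit finds a cheapest chain and spends about $2^{|S|}$ steps on each set $S$. If we run it only on a family $\calF$ of sets, it finds the cheapest chain inside $\calF$ in about $W=\sum_{S\in\calF}2^{|S|}$ steps. Suppose that a randomly relabeled copy of $\calF$ contains a fixed optimal chain with probability $p$. Then quantum minimum finding over such copies solves the problem in about $W/\sqrt p$ steps. It remains to choose $\calF$.

Let $n=26m$, and guess a set $R$ of $19m$ variables. A first attempt is the family of all subsets and all supersets of $R$. Here $W$ is about $3^{19m}$, but only one guess is sure to succeed: $R$ must be a prefix of the optimal ordering. This gives about $2.99^n$ steps and is essentially the warm-up algorithm of~\cite[Sec.~3.1]{Tan25}.

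This family narrows to a single set at size $19m$, so very little of the work is done near $R$. We can therefore afford to add sets that are close to $R$. The ones we add raise the bound on $W$ by a factor $O(1.13^m)$, and they raise the number of successful guesses from one to about $64^m$. The search becomes shorter by a factor of about $8^m$, which is enough for Theorem~\ref{th:main}.

\subsection{Related Work}

The general method comes from work on the traveling salesman problem. Koivisto and Parviainen~\cite{KP10} saved space by restricting a dynamic program to the ideals of a partial order. Ameli, Nederlof and Wang~\cite{ANW26} and Dallant and Kozma~\cite{DK26} extended this to arbitrary small families with many maximal chains; see also~\cite{ADKY26}.

Three later papers are closest to ours. Dallant~\cite{Dal26} applies one quantum minimum finding to a collection of such restricted dynamic programs, and our algorithm has the same shape. Miyamoto~\cite{Miy26} uses families defined by the numbers of red and blue elements in a set. He bounds binomial coefficients through the binomial theorem and counts color sequences block by block, as we do. Meng and Tupker~\cite{MT26} avoid QRAM in algorithms of this kind by means of fixed addresses and sorting networks, and we use the same device.

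The general theorem of~\cite{Dal26} assumes that the cost of each step of a chain is computable in polynomial time, and so it measures a family by its cardinality. For OBDDs, computing these costs is the expensive part. Our contribution is to apply the method with the weight $\sum_S 2^{|S|}$ and to give an explicit family for this weight with a short analysis. We know of no earlier proof of Tani's bound other than his own.

\subsection{Organization}

Section~\ref{sec:pre} collects the standard facts we need, including a proof of the Friedman--Supowit algorithm in restricted form. Section~\ref{sec:alg} defines and analyzes the family and proves Theorem~\ref{th:main}. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic Terminology}

Write $[n]=\{1,\dots,n\}$. An \emph{ordering} is a permutation $\pi=(\pi[1],\dots,\pi[n])$ of $[n]$. Its \emph{prefixes} are the sets $P_k=\{\pi[1],\dots,\pi[k]\}$ for $0\le k\le n$. A family $\calF$ of subsets of $[n]$ \emph{supports} $\pi$ if it contains all prefixes of $\pi$. The \emph{weight} of $\calF$ is
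\[
W(\calF)=\sum_{S\in\calF}2^{|S|}.
\]
We call $\calF$ \emph{extendable} if $\emptyset\in\calF$ and every $S\in\calF$ other than $[n]$ has some $i\notin S$ with $S\cup\{i\}\in\calF$. Such a family contains $[n]$ and supports at least one ordering.

For $S\subseteq[n]$ and $z\in\{0,1\}^S$, the \emph{subfunction} $f|_{x_S=z}$ is obtained by setting $x_i=z_i$ for all $i\in S$. We regard it as a function of all $n$ variables that ignores those in $S$.

For positive integers $a,b$, put $E(a,b)=(a+b)^{a+b}/(a^ab^b)$, so that $E(am,bm)=E(a,b)^m$. The largest of the $a+b+1$ terms in the binomial expansion of $(a+b)^{a+b}$ is $\binom{a+b}{a}a^ab^b$. Hence
\begin{equation}\label{eq:binom}
\frac{E(a,b)}{a+b+1}\le\binom{a+b}{a}\le E(a,b).
\end{equation}

\subsection{Ordered Binary Decision Diagrams}

An \emph{OBDD with ordering $\pi$} is a rooted directed acyclic graph with two terminal nodes, labeled $0$ and $1$. Every other node is labeled with a variable and has an outgoing $0$-edge and an outgoing $1$-edge. The variables along any path form a subsequence of $x_{\pi[1]},\dots,x_{\pi[n]}$. (We list the variables from the root downward; \cite{Tan25} lists them in reverse.) Each node computes a function: follow the edges selected by the input and return the terminal reached. The OBDD \emph{represents} the function computed by its root. Its \emph{size} is the number of non-terminal nodes.

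For $S\subseteq[n]$ and $i\notin S$, let $w(S,i)$ be the number of distinct subfunctions $f|_{x_S=z}$ that depend on $x_i$. Put
\[
\size_f(\pi)=\sum_{k=1}^n w(P_{k-1},\pi[k]).
\]

\begin{lemma}[\cite{Bry86,FS90}]\label{lm:width}
The smallest OBDD for $f$ with ordering $\pi$ has size $\size_f(\pi)$.
\end{lemma}

\begin{proof}
Let $G_k$ be the set of subfunctions counted by $w(P_{k-1},\pi[k])$. Take any OBDD for $f$ with ordering $\pi$, and let $g=f|_{x_{P_{k-1}}=z}\in G_k$. Follow $z$ from the root until reaching a node that is not labeled with a variable of $P_{k-1}$. This node computes $g$. Since $g$ depends on $x_{\pi[k]}$, the node is labeled $x_{\pi[k]}$. So at least $|G_k|$ nodes carry this label.

Conversely, create one node labeled $x_{\pi[k]}$ for each $k$ and each $g\in G_k$. For $b\in\{0,1\}$, the function $g|_{x_{\pi[k]}=b}$ is either constant or a member of $G_\ell$, where $\ell>k$ is the least index such that it depends on $x_{\pi[\ell]}$. Direct the $b$-edge to the corresponding terminal or node. In the same way, $f$ is constant or lies in some $G_\ell$, and this gives the root. By induction from the terminals, each node computes its own function.
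\end{proof}

For a given $\pi$, this smallest OBDD is easy to construct. Bryant's reduction algorithm~\cite{Bry86} obtains it in $O(N\log N)$ steps from any $N$-node OBDD for the same function and ordering. Starting from the complete decision tree, this takes $O^*(2^n)$ time. Our task is thus to minimize $\size_f(\pi)$.

\subsection{The Algorithm by Friedman and Supowit}

We state the algorithm of~\cite{FS90} for a family of sets, and in the form of a Boolean circuit. The family of all subsets has weight $3^n$, which gives the original bound. All sorting below uses Batcher's network~\cite{Bat68}, an explicit fixed sequence of $O(N\log^2N)$ compare-and-swap operations that sorts $N$ records.

\begin{lemma}\label{lm:FS}
Given an extendable family $\calF$ as a list, one can construct in $O^*(W(\calF))$ time a Boolean circuit of size $O^*(W(\calF))$ that does the following. On input the truth table of $f$, it outputs an ordering $\pi$ that minimizes $\size_f(\pi)$ among the orderings supported by $\calF$, together with this minimum.
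\end{lemma}

\begin{proof}
A \emph{table for $S$} is an array of $O(n)$-bit labels, indexed by $z\in\{0,1\}^S$, in which two labels are equal exactly when the corresponding subfunctions $f|_{x_S=z}$ are equal. The truth table is a table for $[n]$.

Let $i\notin S$, and let $T$ be a table for $S\cup\{i\}$. Associate with each $z\in\{0,1\}^S$ the pair $(T[z,0],T[z,1])$, where the second index is the value of $x_i$. Two assignments give the same subfunction exactly when their pairs agree. A subfunction depends on $x_i$ exactly when the two entries of its pair differ. Now sort the records $(T[z,0],T[z,1],z)$ lexicographically. In one scan, number the distinct pairs and count those whose entries differ. Then sort the numbered records by $z$. This operation, called \emph{folding}, yields a table for $S$ and the number $w(S,i)$ with $O^*(2^{|S|})$ gates.

Put $\rest([n])=0$, and process the other sets $S\in\calF$ in order of decreasing size. For each $i\notin S$ with $S\cup\{i\}\in\calF$, fold the table for $S\cup\{i\}$. There is at least one such $i$; keep the first resulting table as the table for $S$. Then compute
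\[
\rest(S)=\min\bigl\{\,w(S,i)+\rest(S\cup\{i\}) : i\notin S,\ S\cup\{i\}\in\calF\,\bigr\}.
\]
By induction, $\rest(S)$ is the least sum of the values $w$ over all ways of growing $S$ to $[n]$ inside $\calF$, one element at a time. Store with it a sequence of elements that attains it. The value and the sequence for $S=\emptyset$ are the required output. Each set $S$ costs $O^*(2^{|S|})$ gates, and the wiring depends only on $\calF$.
\end{proof}

\subsection{Quantum Computation}

Our algorithm is a classical randomized program that applies elementary gates and measurements to qubits of its choice. Time counts classical steps and gates, and space counts bits and qubits. There is no QRAM operation, so the bounds hold in the QRAM model as well. We need one quantum subroutine.

\begin{lemma}[Quantum Minimum Finding~\cite{DH96}]\label{lm:min}
Let $L$ be a power of two, and let $h\colon[L]\to\mathbb{Z}$ be computed by a given Boolean circuit of size $G$. A quantum algorithm outputs an index $j\in[L]$ that minimizes $h$ with probability at least $1/2$. It uses $O(G\sqrt L)$ time and $O(G)$ space, up to factors polynomial in $\log(GL)$.
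\end{lemma}

This is the $O(\sqrt L)$-query algorithm of D\"urr and H{\o}yer, with ties broken by index. Each query is answered by evaluating the circuit reversibly and then uncomputing it~\cite{Ben73}, so all queries share the same $O(G)$ work qubits.

\section{Quantum Algorithm with a Random Coloring}\label{sec:alg}

We may assume that $n=26m$ for a positive integer $m$. Otherwise, add at most $25$ dummy variables on which $f$ does not depend. A dummy $i$ has $w(S,i)=0$, and dummies in $S$ do not affect $w(S,i)$. So deleting the dummies from an ordering preserves $\size_f$, and the padding changes our time and space bounds only by a constant factor.

\subsection{The Family of Sets}

A \emph{coloring} is a set $R\subseteq[n]$ of size $19m$. We call its elements \emph{red} and the other $7m$ elements \emph{blue}.

\begin{definition}
For a coloring $R$ and a set $S\subseteq[n]$, let $u=|R\setminus S|$ and $v=|S\setminus R|$. The family $\calF_R$ consists of the sets $S$ that satisfy at least one of the conditions
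\[
\text{(a) } v=0,\qquad
\text{(b) } u+3v\le 4m,\qquad
\text{(c) } 2u+v\le 3m,\qquad
\text{(d) } u=0.
\]
\end{definition}

Conditions (a) and (d) give the subsets and the supersets of $R$, while (b) and (c) add sets close to $R$. The family is extendable. Indeed, $\emptyset$ satisfies (a). If $u>0$, adding a red element preserves each of (a), (b) and (c). If $u=0$, adding any element preserves (d).

The next two lemmas show that $\calF_R$ has small weight and supports a given ordering reasonably often. Put
\[
A=1.311\cdot10^9.
\]

\begin{lemma}[Weight]\label{lm:weight}
For every coloring $R$, we have $W(\calF_R)\le 4A^m$.
\end{lemma}

\begin{proof}
For $s,t\ge0$, with the convention $0^0=1$,
\[
\sum_{S\subseteq[n]}2^{|S|}s^ut^v=(2+s)^{19m}(1+2t)^{7m}.
\]
This holds because a red element contributes a factor $2$ if it is in $S$ and $s$ if it is not, while a blue element contributes $2t$ or $1$. Consequently, for $c>0$, the sets with $c^ms^ut^v\ge1$ have total weight at most $\bigl(c\,(2+s)^{19}(1+2t)^7\bigr)^m$. Each of the four conditions has this form:
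\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccc|c|l}
 & c & s & t & c^ms^ut^v & c\,(2+s)^{19}(1+2t)^7\\\hline
\text{(a)} & 1 & 1 & 0 & 0^v & 3^{19}=1.1622\ldots\cdot10^9\\
\text{(b)} & 3^4 & 1/3 & 1/27 & 3^{4m-u-3v} & 3^4(7/3)^{19}(29/27)^7=1.3100\ldots\cdot10^9\\
\text{(c)} & 4^3 & 1/16 & 1/4 & 4^{3m-2u-v} & 4^3(33/16)^{19}(3/2)^7=1.0287\ldots\cdot10^9\\
\text{(d)} & 1 & 0 & 1 & 0^u & 2^{19}3^7=1.1466\ldots\cdot10^9
\end{array}
\]
All four numbers in the last column are less than $A$.
\end{proof}

\begin{lemma}[Support]\label{lm:support}
Fix an ordering $\pi$. For a uniformly random coloring $R$, the family $\calF_R$ supports $\pi$ with probability at least $n^{-4}\,243^{-2m}$.
\end{lemma}

\begin{proof}
We use the cyclic-shift argument of Dvoretzky and Motzkin~\cite{DM47}. If a sequence of $\ell$ integers sums to zero, then the cyclic shift that starts just after a largest partial sum has no positive partial sum. Any sequence is a shift of at most $\ell$ sequences. Hence at least a $1/\ell$ fraction of the arrangements of these integers have no positive partial sum.

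Choosing $R$ amounts to coloring the sequence $\pi[1],\dots,\pi[n]$. As we pass from one prefix to the next, a red element decreases $u$ by one, and a blue element increases $v$ by one. Cut the sequence into four consecutive blocks, and consider only the colorings with the following counts, which add up to $19m$ red and $7m$ blue elements:
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{c|ccc|cc}
\text{block} & \text{length} & \text{red} & \text{blue} & (u,v)\text{ before} & (u,v)\text{ after}\\\hline
1 & 15m & 15m & 0 & (19m,0) & (4m,0)\\
2 & 4m & 3m & m & (4m,0) & (m,m)\\
3 & 3m & m & 2m & (m,m) & (0,3m)\\
4 & 4m & 0 & 4m & (0,3m) & (0,7m)
\end{array}
\]
Condition (a) holds throughout block~1, and (d) holds throughout block~4.

In block~2, the quantity $u+3v$ starts and ends at $4m$. It changes by $-1$ at a red element and by $+3$ at a blue one. So at least $\binom{4m}{m}/(4m)$ colorings of this block satisfy (b) throughout. In block~3, the quantity $2u+v$ starts and ends at $3m$, and it changes by $-2$ or $+1$. So at least $\binom{3m}{m}/(3m)$ colorings of this block satisfy (c) throughout.

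These choices can be combined freely. By~\eqref{eq:binom}, the number of colorings $R$ for which $\calF_R$ supports $\pi$ is at least
\[
\frac1{4m}\binom{4m}{m}\cdot\frac1{3m}\binom{3m}{m}
\ \ge\ \frac1{n^4}\left(\frac{256}{27}\cdot\frac{27}{4}\right)^m=\frac{64^m}{n^4}.
\]
The total number of colorings is $\binom{26m}{19m}\le E(19,7)^m$, and
\[
E(19,7)=\frac{26^{26}}{19^{19}\,7^7}=3.7783\ldots\cdot10^6<3\,779\,136=64\cdot243^2.
\]
Dividing the two bounds proves the lemma.
\end{proof}

\subsection{The Final Algorithm}

Let $L$ be the least power of two with $L\ge 2n^4\,243^{2m}$. One \emph{trial} consists of the following steps.

\begin{enumerate}
\item Draw colorings $R_1,\dots,R_L$ independently and uniformly at random.\footnote{With $O(n)$ fair coins per draw, one can give every coloring at least half of its uniform probability. Doubling $L$ then leaves the analysis unchanged.}
\item Let $h(j)$ be the minimum of $\size_f(\pi)$ over the orderings $\pi$ supported by $\calF_{R_j}$. Apply Lemma~\ref{lm:min} to $h$ and obtain an index $j$.
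\item Classically compute $h(j)$ and an ordering that attains it.
\end{enumerate}

The algorithm runs $n^2$ independent trials and keeps the best ordering found. It outputs this ordering and the smallest OBDD for $f$ with this ordering.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Correctness.}
Each $\calF_{R_j}$ is extendable, so every trial yields an ordering. The final OBDD is built deterministically from the truth table, so it always represents $f$.

Fix an ordering $\pi^*$ that minimizes $\size_f$. By Lemma~\ref{lm:support}, the probability that none of the $L$ families in a trial supports $\pi^*$ is at most
\[
(1-n^{-4}\,243^{-2m})^L\le e^{-2}<1/3.
\]
If one of them does, then $\min_jh(j)=\size_f(\pi^*)$, and Step~2 finds a minimizer with probability at least $1/2$. Each trial therefore yields an optimal ordering with probability at least $1/3$. All trials fail with probability at most $(2/3)^{n^2}$. If any trial succeeds, the output is a minimum OBDD by Lemma~\ref{lm:width}.

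\emph{A circuit for $h$.}
We rename the variables so that one circuit serves all colorings. Let $R_0=[19m]$. List $\calF_{R_0}$ in $O^*(2^n)$ time and build its circuit from Lemma~\ref{lm:FS}. By Lemma~\ref{lm:weight}, this circuit has size $O^*(A^m)$.

On input $j$, select $R_j$ by scanning the whole list of colorings, which takes $O^*(L)$ gates. Compute the permutation $\sigma$ of $[n]$ that lists the elements of $R_j$ in increasing order and then the others in increasing order. Thus $\sigma(R_0)=R_j$. Sort the entries $f(x)$ of the truth table by the key $(x_{\sigma(1)},\dots,x_{\sigma(n)})$. With $O^*(2^n)$ gates, this gives the truth table of the function $f'$ defined by $f'(x_{\sigma(1)},\dots,x_{\sigma(n)})=f(x)$. We have $\size_{f'}(\pi)=\size_f(\sigma\circ\pi)$, and $\calF_{R_0}$ supports $\pi$ exactly when $\calF_{R_j}$ supports $\sigma\circ\pi$. So the circuit for $\calF_{R_0}$, applied to $f'$, returns $h(j)$ and an ordering $\pi$ such that $\sigma\circ\pi$ attains it.

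Since $243^2<A$ and $2^{26}<A$, the whole circuit for $h$ has size $O^*(A^m)$ and can be constructed in that time. It serves for Step~3 as well.

\emph{Complexity.}
By Lemma~\ref{lm:min}, a trial takes $O^*(A^m\sqrt L)=O^*((243A)^m)$ time and $O^*(A^m)$ space. The $n^2$ repetitions and the construction of the final OBDD stay within these bounds. Finally,
\[
243A<3.19\cdot10^{11}<565\,000^2<2.77^{26}
\qquad\text{and}\qquad
A<37\,000^2<2.25^{26},
\]
because $2.77^{13}=565\,245.3\ldots$ and $2.25^{13}=37\,876.7\ldots$. As $n=26m$, the time is $O^*(2.77^n)$ and the space is $O^*(2.25^n)$.
\end{proof}

\begin{remark}
Lemmas~\ref{lm:weight} and~\ref{lm:support} do not involve the type of diagram, so the two variants discussed in~\cite{Tan25} are covered too. For multi-terminal BDDs with a fixed number of terminal values, the proof is unchanged. In a zero-suppressed BDD, the nodes labeled $x_i$ that follow the prefix $S$ correspond to the distinct subfunctions $g=f|_{x_S=z}$ with $g|_{x_i=1}\not\equiv0$ (see~\cite{Weg00}). In folding, we then reserve the label $0$ for the zero function and count the distinct pairs whose second entry is nonzero. We pad by conjoining $f$ with the negations of the dummy variables, and build the final diagram with the zero-suppression rule.
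\end{remark}

\section{Conclusion}\label{sec:con}

One level of quantum minimum finding, applied to a restricted Friedman--Supowit algorithm, computes a minimum OBDD from a truth table in $O^*(2.77^n)$ time and $O^*(2.25^n)$ space with exponentially small error probability. The product of time and space is $O^*(6.24^n)$. This answers the question in~\cite[Sec.~5]{Tan25} of whether a product below $O^*(7.68875^n)$ is achievable.

We chose the four conditions to keep the numbers small, and we do not claim that they are optimal. It would be interesting to determine the least exponential growth rate of $W(\calF)/\sqrt{p(\calF)}$, where $p(\calF)$ is the fraction of orderings that $\calF$ supports. The unweighted version of this question is essentially settled in~\cite{ADKY26}. Another question is how much can be gained by combining such families with preprocessing and nested searches, as Miyamoto~\cite{Miy26} does for the traveling salesman problem.

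\end{document}
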